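# Marginal expected shortfall inference for almost every market, without density assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint tails of financial losses are usually modelled through the distribution function, which describes boxes, whereas a market downturn is a half-space. Inference on the extreme marginal expected shortfall has bridged this gap by assumptions on densities or on the market return itself. We determine what can be achieved without them. We take $d\ge2$ nonnegative losses with a common tail index $\gamma<1$, and assume that regular variation holds on boxes with an error of order $p^\beta$ at exceedance probability $p$. For fixed $d$ and almost every vector of market weights, the usual approximating formula has relative error at most $p^{\beta/2}$, up to logarithms. This exponent is sharp and does not depend on $d$. For exceptional weights the error can reach $p^{\beta/d}$, and we bound the Hausdorff dimension of the exceptions. We then propose an estimator with a smooth threshold. With $n$ independent observations, $p$ of order $1/n$ and given positive weights, it attains the minimax rate $n^{-\beta/(1+2\beta)}\log n+n^{-\beta/d}$. On average over weights bounded away from zero, the univariate rate $n^{-\beta/(1+2\beta)}\log n$ is attainable if and only if $\beta\ge1/2$. For equal weights and $\log n\le d\le n^c$, with $c$ small, the minimax rate is $1/\log n$.

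## 1 Introduction

The Marginal Expected Shortfall (MES) measures how much an institution is expected to lose when the whole market is in distress (Acharya et al., 2017). Let $X=(X_1,\dots,X_d)$ collect the nonnegative losses of $d$ institutions, and let $\varphi=(\varphi_1,\dots,\varphi_d)$ be their shares of the market capitalisation. The market loss is $R=\varphi\cdot X$. If $Q(p,\varphi)$ denotes its $(1-p)$-quantile, the MES of the $j$th institution is
$$
\theta_j(p,\varphi)=\mathbb E\big(X_j\mid R>Q(p,\varphi)\big).
$$
Regulators need this quantity at levels $p$ so small that a sample contains almost no such downturn.

Cai et al. (2015) estimate the extreme MES under second-order conditions on the pair $(X_j,R)$. Padoan, Rizzelli and Schiavone (2023) start instead from a model for all the institutions. Under multivariate regular variation they approximate the MES by the market quantile times an explicit constant, in agreement with Joe and Li (2011), and they build an estimator on this formula. Its theory requires a uniform second-order expansion of the joint density and a bounded positive angular density. This excludes asymptotic independence and every singular angular measure.

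The customary second-order condition in multivariate extremes concerns only the distribution function (de Haan and Resnick, 1993). Results on portfolios add to it. Das and Kratz (2017), following Resnick (2002), assume that the positive and negative parts of the second-order signed measure converge separately, and so does the recent preprint arXiv:2612.42477. Liu (2026) points out that a rate on boxes does not determine the rate for a sum, because of the behaviour near the axes. We ask how much information about the MES a rate on boxes does carry, and how the answer depends on the number of institutions.

Our main contribution is that the answer depends on the weights, and that for almost all of them the exponent is free of the dimension. Suppose that the losses share a tail index $\gamma<1$ and that the error on boxes is of order $p^\beta$. For fixed $d$, the MES approximation can be wrong by $p^{\beta/d}$. The exponent $1/d$ is familiar from the discrepancy of convex sets (Zaremba, 1970; Niederreiter and Wills, 1975). We show that a single distribution can be that bad only on a set of weights of Hausdorff dimension at most one. For almost every weight vector the error is at most $p^{\beta/2}\log^2(1/p)$, and the exponent $\beta/2$ cannot be improved. The gain comes from a Fourier argument of the kind used for the Radon transform (Falconer, 1980; Oberlin and Stein, 1982); see Chen and Travaglini (2011) for averaging over directions in the half-space discrepancy of lattices.

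Our second contribution is statistical and concerns independent data. We give an estimator with a smooth threshold, prove its asymptotic normality, and derive minimax lower bounds. These match its risk, apart from one logarithmic factor in the averaged risk when $\beta<1/2$. For given weights, the unadjusted estimator of Padoan et al. (2023) misses the minimax rate by a power of the sample size. Finally, we let $d$ grow like a small power of the sample size and show that, with equal weights, consistent estimation remains possible, at an exactly logarithmic rate.

Section 2 presents the model and the approximation theorems. Section 3 deals with estimation, and Section 4 with growing dimension. The proofs are in the supplementary material at the end.

## 2 Statistical model

Let $X$ take values in $[0,\infty)^d$, $d\ge2$, and have distribution $F$. Let $\gamma\in(0,1)$ and $\alpha=1/\gamma$, let $\|\cdot\|$ be the maximum norm, and put
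$$
\nu_t(B)=t^{\alpha}\,\mathbb P(X\in tB).
$$
A *box* $B\subset\mathbb R^d$ is a product of intervals of any type. If their endpoints are $a_i\le b_i$, we write $B^{+e}=\prod_i[a_i-e,b_i+e]$ and $B^{-e}=\prod_i(a_i+e,b_i-e)$. The latter may be empty.

**Condition 2.1.** For some $\beta>0$ and $K\ge1$ there is a measure $\nu$ on $[0,\infty)^d\setminus\{0\}$, with $\nu(sB)=s^{-\alpha}\nu(B)$ for all $s>0$, such that:

(a) $K^{-1}\le\nu(x_j>1)\le K$ for all $j$;

(b) whenever $\varepsilon_t:=Kt^{-\alpha\beta}\le1/2$, every box $B\subset\{1\le\|x\|\le2\}$ satisfies
$$
\nu(B^{-\varepsilon_t})-\varepsilon_t\le\nu_t(B)\le\nu(B^{+\varepsilon_t})+\varepsilon_t .
$$

We denote this class of distributions by $\mathcal F_d(\gamma,\beta,K)$. Part (b) is a Lévy–Prokhorov bound restricted to boxes. At the threshold $t=p^{-\gamma}$ the error is $Kp^\beta$, so $-\beta$ plays the role of the second-order parameter.

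The density condition of Padoan et al. (2023), with parameter $\rho<0$, makes the densities of $\nu_t$ and $\nu$ differ by $O(t^\rho)$ uniformly on $\{1\le\|x\|\le2\}$. It therefore implies Condition 2.1 with $\beta=-\gamma\rho$.

Another sufficient condition is (a) together with the usual bound on the distribution function,
$$
\sup_{x\in[1,\infty)^d}\big|t^\alpha(1-F(tx))-\nu([0,x]^\complement)\big|=O(t^{-\alpha\beta_0}). \tag{2.1}
$$
This implies (b), for large $K$, with $\beta=\beta_0/(1+\alpha+\alpha\beta_0)$, which does not depend on $d$. Indeed, put $e=t^{-\alpha\beta}$. By rescaling, the error in (2.1) is $O(e^{-\alpha}(te)^{-\alpha\beta_0})=O(e)$ on $[e,\infty)^d$. Any box is squeezed between two half-open boxes whose endpoints are within $2e$ of its own and avoid $[0,e)$, and inclusion–exclusion applies to these. In particular, independent Pareto losses and all max-stable laws with $\alpha$-Fréchet margins are covered.

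Fix $\eta\in(0,1/d)$. Let $\mathcal S_\eta=\{\varphi:\sum_j\varphi_j=1,\ \min_j\varphi_j\ge\eta\}$, and let $\lambda$ be the uniform distribution on it. With $g_0(x)=1$ and $g_j(x)=x_j$, define
$$
m_j=m_j(\varphi)=\int g_j(x)\,\mathbf 1(\varphi\cdot x>1)\,\nu(dx),\qquad j=0,\dots,d .
$$
By homogeneity, $\overline w_j=(1-\gamma)m_j/m_0$ is the limiting mean of $X_j/R$ given that $R$ is large. The approximating formulas are
$$
Q^*(p,\varphi)=(m_0/p)^\gamma,\qquad \theta_j^*(p,\varphi)=Q^*(p,\varphi)\,\frac{\overline w_j}{1-\gamma}.
$$
We measure their error over all institutions and all levels beyond $p$ by
$$
\Delta(p,\varphi)=\sup_{0<q\le p}\left\{\left|\log\frac{Q(q,\varphi)}{Q^*(q,\varphi)}\right|+\max_{1\le j\le d}\left|\log\frac{\theta_j(q,\varphi)}{\theta_j^*(q,\varphi)}\right|\right\}.
$$
This also bounds the logarithmic error of the formula $\theta_j\approx Q\,\overline w_j/(1-\gamma)$ of Padoan et al. (2023).

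**Theorem 2.2.** *Assume Condition 2.1. There are $C,p_0>0$, depending only on $d,\eta,\gamma,\beta,K$, for which the following hold.*

*(i) For $p\le p_0$,*
$$
\left(\int\Delta(p,\varphi)^2\,\lambda(d\varphi)\right)^{1/2}\le C\,p^{\beta/2}\log(1/p).
$$
*Moreover, $\Delta(p,\varphi)=o\big(p^{\beta/2}\log^2(1/p)\big)$ as $p\to0$, for $\lambda$-almost every $\varphi$.*

*(ii) For $p\le p_0$ and every $\varphi\in\mathcal S_\eta$, $\Delta(p,\varphi)\le Cp^{\beta/d}$.*

*(iii) For every real $\ell\in[2,d]$, the set of $\varphi\in\mathcal S_\eta$ with $\limsup_{p\to0}p^{-\beta/\ell}\Delta(p,\varphi)>0$ has Hausdorff dimension at most $d+1-\ell$.*

The next result shows that the exponents in (i) and (ii) are sharp, and that (iii) is sharp at every integer $\ell$.

**Theorem 2.3.** *Let $\gamma\in(0,1)$, $\beta>0$ and $\ell\in\{2,\dots,d\}$. There are a distribution satisfying Condition 2.1, and also (2.1) with $\beta_0=\beta$, and a set $E\subset\mathcal S_\eta$ of positive $(d+1-\ell)$-dimensional Hausdorff measure, such that*
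$$
\limsup_{p\to0}\,p^{-\beta/\ell}\left|\frac{\theta_1(p,\varphi)}{Q(p,\varphi)\,\overline w_1/(1-\gamma)}-1\right|>0\qquad\text{for all }\varphi\in E .
$$

For $\ell=2$ we have $\lambda(E)>0$. For $\ell=d$ the distribution has a density and its angular measure is uniform, so the slow rate is caused neither by atoms nor by the axes. It is caused by oscillations along the boundary of the downturn region, which boxes barely detect. Theorem 2.2 shows that such oscillations cannot be aligned with many markets at once.

The same contrast holds under (2.1). For almost every market the error is then bounded by a power of $p$ whose exponent is free of $d$, while no exponent above $\beta_0/d$ is valid for all markets.

## 3 Inference

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$. Fix $\varphi\in\mathcal S_\eta$ and $j$, and let $p_n$ satisfy $np_n\to a\in(0,\infty)$. Put $R_i=\varphi\cdot X^{(i)}$, with order statistics $R_{(1,n)}\le\dots\le R_{(n,n)}$. Let $k=k_n\to\infty$ with $k=o(n)$.

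An estimator that cuts the sample sharply at $R_{(n-k,n)}$ inherits the half-space error at the intermediate level $k/n$. We avoid this by letting observations enter gradually. Choose $h>0$ and a nondecreasing $C^\infty$ function $J$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[h,\infty)$. Set
$$
I(v)=\int_{-\infty}^vJ(u)\,du,\qquad M_r(\gamma)=\int_0^\infty J(\gamma v)^re^{-v}dv,\qquad V_i=\log\frac{R_i}{R_{(n-k,n)}} .
$$
Our estimators are
$$
\widehat\gamma=\frac{\sum_iI(V_i)}{\sum_iJ(V_i)},\qquad
\widehat w_j=\frac{\sum_iJ(V_i)X^{(i)}_j/R_i}{\sum_iJ(V_i)},
$$
$$
\widehat Q=R_{(n-k,n)}\left(\frac{\sum_iJ(V_i)}{np_nM_1(\widehat\gamma)}\right)^{\widehat\gamma},\qquad
\widehat\theta_j=\widehat Q\,\frac{\widehat w_j}{1-\widehat\gamma}.
$$
We set $\widehat\theta_j=1$ if this expression is undefined or not positive. The discontinuous choice $J=\mathbf 1_{(0,\infty)}$ would give the unadjusted estimator of Padoan et al. (2023), which we denote by $\widehat\theta_j^{\,\mathrm{PRS}}$. Smoothed tail index estimators are classical (Csörgő et al., 1985; Resnick and Stărică, 1997). Here the purpose of smoothing is to make the bias as small as the error on boxes.

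**Theorem 3.1.** *Assume Condition 2.1, $\sqrt k\,(k/n)^\beta\to0$ and*
$$
\sqrt k\,\Delta(p_n,\varphi)=o(\log k). \tag{3.1}
$$
*Then*
$$
\frac{\sqrt k}{\log(k/(np_n))}\,\log\frac{\widehat\theta_j}{\theta_j(p_n,\varphi)}\ \xrightarrow{d}\ \mathcal N\big(0,v(\gamma)^2\big),\qquad v(\gamma)^2=\gamma^2\frac{M_2(\gamma)}{M_1(\gamma)^2}.
$$
*Requirement (3.1) holds for every $\varphi\in\mathcal S_\eta$ if $k=O(n^{2\beta/d})$. It holds for almost every $\varphi$ if $k=O(n^\beta/\log^2n)$, which is automatic when $\beta>1/2$.*

Under these assumptions, with $z$ the appropriate normal quantile, an asymptotic confidence interval has endpoints
$$
\widehat\theta_j\,\big(k/(np_n)\big)^{\pm z\,v(\widehat\gamma)/\sqrt k}.
$$
Since $v(\gamma)^2\le\gamma^2e^{h/\gamma}$, a small $h$ brings the variance as close as desired to the value $\gamma^2$ obtained by Padoan et al. (2023) under density conditions.

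We turn to optimality. Fix $0<\gamma_0<\gamma_1<1$, and let $\mathcal F_d$ be the union of the classes $\mathcal F_d(\gamma,\beta,K)$ over $\gamma\in[\gamma_0,\gamma_1]$. A positive estimator $T$ may use $\varphi$ and all coordinates of the data. Its risk is
$$
\mathcal R_n(T,F,\varphi)=\mathbb E_F\min\left(1,\left|\log\frac{T}{\theta_j(p_n,\varphi)}\right|\right).
$$
Write $r_n=n^{-\beta/(1+2\beta)}\log n$ for the rate of univariate extrapolation.

**Theorem 3.2.** *Fix $d\ge2$, and let $K$ be a sufficiently large constant. As $n\to\infty$:*

*(i) for each $\varphi\in\mathcal S_\eta$,*
$$
\inf_T\sup_{F\in\mathcal F_d}\mathcal R_n(T,F,\varphi)\asymp r_n+n^{-\beta/d};
$$

*(ii) on average over the weights,*
$$
r_n+n^{-\beta/2}\ \lesssim\ \inf_T\sup_{F\in\mathcal F_d}\int\mathcal R_n(T,F,\varphi)\,\lambda(d\varphi)\ \lesssim\ r_n+n^{-\beta/2}\log n .
$$

*Both upper bounds are attained by $\widehat\theta_j$ with $k=\lfloor n^{2\beta/(1+2\beta)}\rfloor$.*

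If the distribution can be chosen against the weights, the univariate rate is therefore lost exactly when $d>1+2\beta$. If the weights are drawn from $\lambda$ independently of the distribution, it is attained exactly when $\beta\ge1/2$, whatever the fixed dimension. For $\beta<1/2$ a logarithmic gap remains in (ii). The optimal $k$ depends on $\beta$, and we do not address adaptation.

The sharp threshold does not achieve the rate in (i).

**Proposition 3.3.** *In the setting of Theorem 3.2, let $k=\lfloor n^\kappa\rfloor$ with any $\kappa\in(0,1)$. For each $\varphi\in\mathcal S_\eta$,*
$$
\sup_{F\in\mathcal F_d}\mathcal R_n(\widehat\theta_j^{\,\mathrm{PRS}},F,\varphi)\gtrsim n^{-\beta/(d+2\beta)} .
$$

## 4 Extension to a growing number of institutions

The constants above depend on $d$, and the bound $p^{\beta/d}$ is uninformative once $d$ exceeds $\log(1/p)$. The loss of accuracy in fact stops at that point.

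**Theorem 4.1.** *There are $c,C,p_0>0$, depending only on $\gamma_0,\gamma_1,\beta$, for which the following hold.*

*(i) Let $\gamma\in[\gamma_0,\gamma_1]$, $d\ge2$, $K\ge1$ and $F\in\mathcal F_d(\gamma,\beta,K)$. If $p\le p_0$ and the weights, summing to one, satisfy $\min_j\varphi_j\ge Kp^{c}$, then*
$$
\Delta(p,\varphi)\le\frac{C}{\log(1/p)} .
$$

*(ii) Let $K$ be a sufficiently large constant, $\varphi=(1/d,\dots,1/d)$ and $np_n\to a\in(0,\infty)$. Then, uniformly in $\log n\le d\le n^{c}$,*
$$
\inf_T\sup_{F\in\mathcal F_d}\mathcal R_n(T,F,\varphi)\asymp\frac1{\log n}.
$$

The reason is that $e^{-b\,\varphi\cdot x}$ is a probability mixture of indicators of boxes in every dimension. Boxes thus control the Laplace transform of the market loss, and a Tauberian argument recovers its tail. The upper bound in (ii) is attained by an estimator of the type proposed by Cai et al. (2015), with the tail index taken from a single margin.

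## Supplementary material: proofs

The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds of Sections A and C, they depend only on $d,\eta,\beta,K,J$ and a compact range for $\gamma$. The same is true of the meaning of "large $t$".

### A Proof of Theorem 2.2

Put $\sigma_t=\nu_t-\nu$, so that $\sigma_t(B)=L^{-\alpha}\sigma_{tL}(B/L)$. Suppose $\varepsilon_{tL}\le1/2$. For every box $B\subset\{L\le\|x\|\le2L\}$, Condition 2.1 gives
$$
|\sigma_t(B)|\le L^{-\alpha}\varepsilon_{tL}+\nu(B^{+e}\setminus B^{-e}),\qquad e=L\varepsilon_{tL}. \tag{A.1}
$$
Within the orthant, each dyadic shell is a union of $d$ boxes. Summing over shells gives
$$
(\nu_t+\nu)(\|x\|>L)\le C_\gamma Kd\,L^{-\alpha}. \tag{A.2}
$$
By homogeneity,
$$
\nu(\varphi\cdot x>r)=m_0r^{-\alpha},\qquad\int x_j\mathbf 1(\varphi\cdot x>r)\,d\nu=m_jr^{1-\alpha}. \tag{A.3}
$$
By Condition 2.1(a), all the $m_j$ lie in $[c,C]$ on $\mathcal S_\eta$.

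Write $\partial=\partial_1\cdots\partial_d$ and $U(z,s)=z+[-s,s]^d$. The first lemma is a local version of the Koksma–Hlawka inequality.

**Lemma A.1.** *Let $G\subset\mathbb R^d\setminus\{0\}$ be compact. There are $s_0,C>0$ such that, for large $t$, $z\in G$, $C\varepsilon_t\le s\le s_0$ and every smooth $f$ supported in $U(z,s)$,*
$$
\Big|\int f\,d\sigma_t\Big|\le C\,s^d\|\partial f\|_\infty\,\varepsilon_t\,\big\{1+s^{-1}\nu(U(z,3s))\big\}.
$$

*Proof.* Take $s_0=\min_G\|z\|/9$ and $L=2\|z\|/3$. Then $U(z,3s)\subset\{L\le\|x\|\le2L\}$. By (A.1), with $e=C\varepsilon_t\le s$, every box $B\subset U(z,2s)$ satisfies $|\sigma_t(B)|\le e+\nu(B^{+e}\setminus B^{-e})$.

For any $b\in z+[s,2s]^d$ and all $y$,
$$
f(y)=\int_{U(z,s)}\partial f(x)\,\mathbf 1\{y\in(x,b]\}\,dx .
$$
Hence $|\int f\,d\sigma_t|\le(2s)^d\|\partial f\|_\infty\,\mathbb E|\sigma_t(B)|$, where $B=(x,b]$ and $x,b$ are uniform on their respective cubes. A point $y$ lies in $B^{+e}\setminus B^{-e}$ only if $y\in U(z,3s)$ and some $y_i$ is within $e$ of $x_i$ or $b_i$. The latter event has probability at most $3de/s$. Fubini's theorem concludes the proof. ∎

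Taking $s=s_0$ and a finite partition of unity, we obtain for smooth $f$ supported in $G$ that
$$
\Big|\int f\,d\sigma_t\Big|\le C\|f\|_{C^d}\,\varepsilon_t. \tag{A.4}
$$

**Lemma A.2.** *Let $f(x)=g_j(x)u(\varphi\cdot x)$, where $\varphi\in\mathcal S_\eta$ and $u$ is smooth and vanishes on $(-\infty,1/3]$. Suppose that, for $0\le i\le d$ and $r>0$, $|r^iu^{(i)}(r)|$ is at most $Cr$ if $j=0$ and at most $C$ if $j\ge1$. Then $|\int f\,d\sigma_t|\le C\varepsilon_t$ for large $t$.*

*Proof.* The open cone $\{x:\min_{\varphi\in\mathcal S_\eta}\varphi\cdot x>0\}$ contains the punctured orthant. Choose a smooth $\chi$, compactly supported in this cone, with $\sum_{m\in\mathbb Z}\chi(2^{-m}x)=1$ on the punctured orthant. For $L=2^m$, the function $f(Lx)\chi(x)$ vanishes unless $L\ge c$, and its $C^d$ norm is at most $CL$. By scaling and (A.4),
$$
\Big|\int f(x)\chi(x/L)\,\sigma_t(dx)\Big|\le CL^{1-\alpha}\varepsilon_{tL}.
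$$
Sum over $m$, using $\alpha>1$. The interchange of sum and integral is justified by (A.2). ∎

The central estimate concerns
$$
D_t(\varphi)=\max_{0\le j\le d}\ \sup_{1\le r\le2}\Big|\int g_j\,\mathbf 1(\varphi\cdot x>r)\,d\sigma_t\Big| .
$$

**Proposition A.3.** *For large $t$,*
$$
\sup_{\mathcal S_\eta}D_t\le C\varepsilon_t^{1/d},\qquad\|D_t\|_{L^2(\lambda)}\le C\varepsilon_t^{1/2}\log(1/\varepsilon_t).
$$

*Proof.* Write $\varepsilon=\varepsilon_t$. It suffices to treat one function $g=g_j$, and we keep the notation $D_t$ for the corresponding supremum.

*Step 1: localisation and smoothing.* Choose a nonnegative $\zeta_0\in C_c^\infty(0,\infty)$ equal to $1$ on $[1/2,3/\eta]$. Let $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ agree with $\zeta_0(\sum_ix_i)$ on the orthant. On the orthant, for $r\in[1,2]$,
$$
(1-\zeta(x))\mathbf 1(\varphi\cdot x>r)=\Big(1-\zeta_0\big(\textstyle\sum_ix_i\big)\Big)\mathbf 1\big(\textstyle\sum_ix_i>1\big).
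$$
This is a smooth function of $\sum_ix_i$. By Lemma A.2 with equal weights, its contribution to $D_t$ is at most $C\varepsilon$.

Let $\mu=g\zeta\sigma_t$, a signed measure of total variation at most $C$. Let $\Psi$ be a smooth distribution function whose density $\psi$ is supported in $[-1,1]$, and put
$$
S_\delta(\varphi,r)=\int\Psi\Big(\frac{\varphi\cdot x-r}{\delta}\Big)\,\mu(dx).
$$
The indicator $\mathbf 1(y>r)$ lies between $\Psi((y-r-\delta)/\delta)$ and $\Psi((y-r+\delta)/\delta)$. The measure $g\zeta\nu_t$ is positive. By (A.3), $g\zeta\nu$ gives mass at most $C\delta$ to $\{|\varphi\cdot x-r|\le2\delta\}$ when $\delta\le1/4$ and $r\in[1,2]$. Therefore
$$
D_t(\varphi)\le C(\varepsilon+\delta)+\sup_{r\in\mathbb R}|S_\delta(\varphi,r)|. \tag{A.5}
$$
Below, Lemma A.1 is applied with $G$ a compact neighbourhood of the support of $\zeta$ that avoids the origin.

*Step 2: the uniform bound.* For small $s\ge C\varepsilon$, the difference $S_s-S_{2s}$ is the $\sigma_t$-integral of a function supported in a bounded part of a slab of width $O(s)$. A partition of unity splits this function into $O(s^{1-d})$ pieces $f$. Each piece is supported in a cube $U(z,s)$ and has $\|\partial f\|_\infty\le Cs^{-d}$, and the cubes $U(z,3s)$ have bounded overlap. Lemma A.1 gives
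$$
|S_s-S_{2s}|\le C\varepsilon(s^{1-d}+s^{-1}).
$$
For $s$ of order one, $|S_s|\le C\varepsilon$ by (A.4). Summing over $s=\delta,2\delta,4\delta,\dots$ yields $|S_\delta|\le C\varepsilon\delta^{1-d}$. The first assertion follows from (A.5) with $\delta=\varepsilon^{1/d}$.

*Step 3: an energy bound.* We claim that the Fourier transform of $\mu$ satisfies
$$
N^{-d}\int_{\|\omega\|\le2N}|\widehat\mu(\omega)|^2\,d\omega\le C(\varepsilon+\varepsilon^2N^2),\qquad N\ge1. \tag{A.6}
$$
Since $|\widehat\mu|\le C$, we may assume $N\le c/\varepsilon$. Let $\rho$ be a smooth probability density supported in $U(0,s_1)$, where $s_1$ is a small constant. Then $|\widehat\rho|\ge1/2$ on $\{\|\omega\|\le2\}$. Define
$$
u(z)=\int\rho(N(z-x))\,\mu(dx),\qquad w(z)=\nu\big(U(z,3s_1/N)\big)\mathbf 1_G(z).
$$
The function $u$ vanishes outside $G$. Fubini's theorem gives $\|u\|_1+\|w\|_1\le CN^{-d}$. Since $w\le C$, also $\|w\|_2^2\le CN^{-d}$. Lemma A.1 with $s=s_1/N$ gives the pointwise bound $|u|\le C\varepsilon+C\varepsilon Nw$. Hence
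$$
\|u\|_2^2\le C\varepsilon\|u\|_1+C\varepsilon N\|w\|_2\|u\|_2 ,
$$
which implies $\|u\|_2^2\le C(\varepsilon+\varepsilon^2N^2)N^{-d}$. As $\widehat u(\omega)=N^{-d}\widehat\rho(\omega/N)\widehat\mu(\omega)$, Plancherel's theorem proves (A.6).

*Step 4: averaging over the weights.* Put $A_N(\varphi)=N^{-1}\int_N^{2N}|\widehat\mu(\xi\varphi)|\,d\xi$. In the coordinates $\omega=\xi\varphi$, Lebesgue measure is a constant multiple of $\xi^{d-1}d\xi\,\lambda(d\varphi)$. The Cauchy–Schwarz inequality and (A.6) give
$$
\|A_N\|_{L^2(\lambda)}\le C(\varepsilon^{1/2}+\varepsilon N).
$$
The smooth compactly supported function $\Psi(\cdot/\delta)-\Psi$ has Fourier transform $\{\widehat\psi(\delta\xi)-\widehat\psi(\xi)\}/(i\xi)$. Its modulus is at most $C(1+|\xi|)^{-1}(1+\delta|\xi|)^{-2}$. By (A.4), $|S_1|\le C\varepsilon$, and $|\widehat\mu(\xi\varphi)|\le C\varepsilon$ for $|\xi|\le1$. Fourier inversion therefore gives
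$$
\sup_r|S_\delta(\varphi,r)|\le C\varepsilon+C\sum_{N=1,2,4,\dots}\frac{A_N(\varphi)}{(1+\delta N)^2}.
$$
Take $\delta=\varepsilon^{1/2}$. The $L^2(\lambda)$ norm of the sum is at most $C\delta\sum_N(1+\delta N)^{-1}\le C\delta\log(1/\delta)$. Together with (A.5), this proves the second assertion. ∎

*Proof of Theorem 2.2.* Choose $c_0>0$ with $Q^*(p,\varphi)\ge4c_0p^{-\gamma}$ on $\mathcal S_\eta$, and put
$$
\overline D=\sup\{D_{2^m}(\varphi):2^m\ge c_0p^{-\gamma}\}.
$$
By (A.3), uniformly in $u\ge2c_0p^{-\gamma}$,
$$
\mathbb P(R>u)=m_0u^{-\alpha}\{1+O(\overline D)\},\qquad\mathbb E\,X_j\mathbf 1(R>u)=m_ju^{1-\alpha}\{1+O(\overline D)\}. \tag{A.7}
$$
Proposition A.3 gives $\overline D\le Cp^{\beta/d}$, which is small for $p\le p_0$. For $q\le p$, the first relation in (A.7) then shows that $Q(q,\varphi)=Q^*(q,\varphi)\{1+O(\overline D)\}$. Dividing the second relation by the first at $u=Q(q,\varphi)$ gives $\theta_j=\theta_j^*\{1+O(\overline D)\}$. Thus $\Delta\le C\overline D$, which proves (ii).

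For (i), bound the supremum defining $\overline D$ by a sum and apply Proposition A.3. The same proposition shows that $\sum_mD_{2^m}^2/(m^4\varepsilon_{2^m})$, summed over large $m$, is $\lambda$-integrable. Its terms therefore tend to zero almost everywhere, which proves the second claim in (i).

For (iii), let $\varphi,\varphi'\in\mathcal S_\eta$ with $\|\varphi'-\varphi\|\le\eta s$ and $s\le1/2$. On the orthant,
$$
\{\varphi'\cdot x>(1+s)r\}\subset\{\varphi\cdot x>r\}\subset\{\varphi'\cdot x>(1-s)r\}.
$$
By positivity of $\nu_t$, (A.3) and scaling,
$$
D_t(\varphi)\le Cs+C\,(D_{t/2}+D_t+D_{2t})(\varphi').
$$
Let $t=2^m$, $\delta_m=\varepsilon_t^{1/\ell}/m$ and $E_m=\{D_t>\delta_m\}$. Then $D_{t/2}+D_t+D_{2t}>c\delta_m$ on the $c\delta_m$-neighbourhood of $E_m$ in $\mathcal S_\eta$. By Chebyshev's inequality, this neighbourhood has measure at most $Cm^2\varepsilon_t\delta_m^{-2}=Cm^{\ell+2}\delta_m^{\ell-2}$.

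A maximal separated subset of $E_m$ now provides a cover of $E_m$ by at most $Cm^{\ell+2}\delta_m^{-(d+1-\ell)}$ balls of radius $\delta_m$. Since $\delta_m$ decreases geometrically, $\limsup_mE_m$ has Hausdorff dimension at most $d+1-\ell$. Outside this set, $\overline D=o(p^{\beta/\ell})$. ∎

### B Proof of Theorem 2.3

On $[0,\infty)^\ell$, let $\nu^0$ have density proportional to $(\sum_iy_i)^{-\alpha-\ell}$. Normalise it so that its restriction $P^0$ to $\{\sum_iy_i>1\}$ is a probability measure.

**Lemma B.1.** *Let $s\mapsto b(s)\in(0,\infty)^\ell$ be smooth near $0$, with $b'(0)\ne0$, and put $H_s=\{y:b(s)\cdot y>1\}$. There are $s_*>0$, a compact set $G\subset(0,\infty)^\ell$, and signed measures $\pi_N$ on $G$, $N\ge1$, with total mass zero and $|\pi_N|\le\nu^0$, such that:*

*(a) $|\pi_N(B)|\le CN^{-\ell}$ for every box $B$;*

*(b) $\pi_N(H_s)=0$ for $|s|\le s_*$;*

*(c) $\int_{H_s}y_1\,d\pi_N=\Gamma(s)N^{-1}\cos(Ns)+O(N^{-2})$ uniformly for $|s|\le s_*$, where $\Gamma$ is continuous and never zero.*

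*Proof.* Choose $z\in(0,\infty)^\ell$ with $b(0)\cdot z=1$ and $b'(0)\cdot z\ne0$. For $u=(y_2,\dots,y_\ell)$, define $y(s,u)=(y_1(s,u),u)$ by the equation $b(s)\cdot y(s,u)=1$. Then $\partial_sy_1=-b'(s)\cdot y/b_1(s)$ has constant sign on a small product neighbourhood of $(0,z_2,\dots,z_\ell)$. Replacing $s$ by $-s$ if necessary, we assume that it is positive.

On this neighbourhood $y(\cdot,\cdot)$ is a diffeomorphism into $(0,\infty)^\ell$, and $y(s',u)\in H_s$ if and only if $s'>s$. The inverse function $s=\phi(y)$ has gradient $-b(s)/(b'(s)\cdot y)$, so none of its first partial derivatives vanishes.

Take smooth functions $\psi(s)$ and $\chi(u)$ whose product is compactly supported in the neighbourhood, with $\psi=1$ on $[-s_*,s_*]$ and $\int\chi=1$. Put $\Psi_N(s)=N^{-1}\psi(s)\cos(Ns)$. Let $\pi_N$ be the image under $y(\cdot,\cdot)$ of
$$
c\,\Psi_N'(s)\,\frac{\partial\chi}{\partial y_2}(u)\,ds\,du .
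$$
Its density is bounded uniformly in $N$, so $|\pi_N|\le\nu^0$ for small $c$.

For smooth $f$, put $\overline f(s)=\int f(y(s,u))\frac{\partial\chi}{\partial y_2}(u)\,du$. Two integrations by parts give
$$
\int_{H_s}f\,d\pi_N=c\int_s^\infty\Psi_N'\,\overline f=-c\,\Psi_N(s)\overline f(s)+O(N^{-2}). \tag{B.1}
$$
For $f=1$ we have $\overline f=0$, which gives (b) and total mass zero. For $f=y_1$ we have $\overline f=b_2/b_1$, which gives (c).

The density of $\pi_N$ is the real part of $e^{iN\phi}(f_1+f_2/N)$ for two fixed smooth compactly supported functions $f_1,f_2$. So (a) follows if $\int_Be^{iN\phi}f=O(N^{-\ell})$, uniformly over boxes, for every such function $f$. For smooth $q$,
$$
N^{-\ell}\partial_1\cdots\partial_\ell(e^{iN\phi}q)=e^{iN\phi}\Big(i^\ell q\prod_r\partial_r\phi+\sum_{r=1}^\ell N^{-r}\mathcal L_rq\Big),
$$
where the differential operators $\mathcal L_r$ do not depend on $N$. Since $\prod_r\partial_r\phi\ne0$, we can solve recursively for $q_0,\dots,q_{\ell-1}$, supported in the support of $f$, such that $q=\sum_rN^{-r}q_r$ makes the right side equal to $e^{iN\phi}f+O(N^{-\ell})$. The integral of the left side over a box is a sum of $2^\ell$ corner values, each of order $N^{-\ell}$. ∎

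We now place this perturbation at level $p$. For small $p$, let
$$
N=p^{-\beta/\ell},\qquad\Pi_p(A)=p\,\pi_N(p^\gamma A).
$$
Then $\Pi_p$ is supported in $p^{-\gamma}G$, has total variation at most $Cp$, and satisfies $|\Pi_p|\le P^0$. For $0\le\vartheta\le1/2$, let $Y$ have law $P^0+\vartheta\Pi_p$, and set
$$
X=(Y_1,\dots,Y_{\ell-1},Y_\ell,\dots,Y_\ell)\in\mathbb R^d .
$$
Let $\nu$ be the image of $\nu^0$ under the same map. This map preserves the norm, and preimages of boxes are boxes.

By Lemma B.1(a), for $t>1$ and any box $B\subset\{\|x\|\ge1\}$,
$$
|\nu_t(B)-\nu(B)|\le C\vartheta\,t^\alpha p^{1+\beta}\,\mathbf 1(t\le Cp^{-\gamma})\le C\vartheta\,t^{-\alpha\beta}. \tag{B.2}
$$
Since $\Pi_p$ has total mass zero, the same bound holds for $B=[0,x]^\complement$ with $x\in[1,\infty)^d$. Thus Condition 2.1 holds, and (2.1) holds with $\beta_0=\beta$.

We have $\varphi\cdot X=\widetilde\varphi\cdot Y$, where $\widetilde\varphi=(\varphi_1,\dots,\varphi_{\ell-1},\varphi_\ell+\dots+\varphi_d)$. Fix $\varphi^0\in\mathcal S_\eta$. With $e_1,e_2$ the first two coordinate vectors, apply Lemma B.1 to
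$$
b(s)=\frac{\omega(s)}{\nu^0(\omega(s)\cdot y>1)^\gamma},\qquad\omega(s)=\widetilde\varphi^{\,0}+s(e_1-e_2).
$$
This curve is smooth, and $b'(0)\ne0$ because $b_1/b_2$ has nonzero derivative.

Suppose that $\widetilde\varphi=\omega(s)$ with $|s|\le s_*$. Then $\{R>Q^*(p,\varphi)\}=\{Y\in p^{-\gamma}H_s\}$, and this event has probability exactly $p$ by (b). The law of $Y$ dominates $P^0/2$, so $Q(p,\varphi)=Q^*(p,\varphi)$. By (c), for a continuous function $\Gamma_1$ that is never zero,
$$
\frac{\theta_1(p,\varphi)}{\theta_1^*(p,\varphi)}-1=\vartheta\,\Gamma_1(s)\frac{\cos(Ns)}{N}+O(N^{-2}). \tag{B.3}
$$

To obtain a single distribution, take $\varphi^0=(1/d,\dots,1/d)$ and $p_m=q^m$, with $N_m=p_m^{-\beta/\ell}$. Let $Y$ have law $P^0+\frac12\sum_{m\ge1}\Pi_{p_m}$. If $q>0$ is small enough, the sets $p_m^{-\gamma}G$ are disjoint. Moreover, $p_{m'}^{-\gamma}G$ lies inside $p_m^{-\gamma}H_s$ for $m'>m$ and outside it for $m'<m$. The middle terms of (B.2) form a geometric series, so the final bound in (B.2) is preserved.

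At level $p_m$, the other perturbations do not change the probability of the downturn. They change (B.3) by $O(N_m^{-2})$, because (a) implies $\int y_1\,d\pi_N=O(N^{-2})$ and $\sum_{m'>m}(p_{m'}/p_m)^{1-\gamma}\le C$.

Finally, $\cos(N_ms)\not\to0$ for almost every $s$. Indeed, the Riemann–Lebesgue lemma gives $\int_A\cos^2(N_ms)\,ds\to|A|/2$ for every bounded measurable $A$. Let $E$ consist of the $\varphi\in\mathcal S_\eta$ with $\widetilde\varphi=\omega(s)$ for such an $s\in[-s_*,s_*]$. It has positive measure in an affine space of dimension $1+(d-\ell)$, and (B.3) completes the proof. ∎

### C Proofs for Section 3

**An expansion of the estimator.** Let $t=Q^*(k/n,\varphi)$, so that $nt^{-\alpha}=k/m_0$. For $|s|\le1$ and $v=\log(\varphi\cdot x)-s$, put
$$
f_s(x)=\Big(J(v),\ I(v),\ \frac{x_j}{\varphi\cdot x}J(v)\Big),\qquad Z(s)=\frac1k\sum_if_s(X^{(i)}/t),\qquad\overline Z=Z-\mathbb EZ .
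$$
Under $\nu/m_0$ restricted to $\{\varphi\cdot x>1\}$, the variable $\log(\varphi\cdot x)$ is exponential with mean $\gamma$ and independent of $x/(\varphi\cdot x)$. Lemma A.2 therefore gives, uniformly in $s$,
$$
\mathbb EZ(s)=z(s)+O\big((k/n)^\beta\big),\qquad z(s)=e^{-\alpha s}M_1(\gamma)\,(1,\gamma,\overline w_j).
$$
Both $f_s$ and $\partial_sf_s$ are bounded by $C(1+\log_+\|x\|)\mathbf 1(\|x\|>1/3)$. By (A.2), every power of this envelope has bounded $\nu_t$-integral. Hence $\overline Z(s)$ and $\overline Z{}'(s)$ have second moments at most $C/k$. Moreover,
$$
\|\overline Z(s)-\overline Z(0)\|^2\le|s|\int_{-1}^1\|\overline Z{}'(u)\|^2du. \tag{C.1}
$$
It follows that $e_n=\sup_{|s|\le1}\|Z(s)-z(s)\|$ satisfies $\mathbb Ee_n^2\le C\{k^{-1}+(k/n)^{2\beta}\}$.

Let $\widehat s=\log(R_{(n-k,n)}/t)$. By (A.7) and Chebyshev's inequality, $\mathbb P(|\widehat s|>s)\le C_s/k$ for each fixed $s>0$ and large $n$. With $Z=Z(\widehat s)$, we have $\widehat\gamma=Z_2/Z_1$, $\widehat w_j=Z_3/Z_1$ and
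$$
\log\frac{\widehat Q}{Q^*(p_n,\varphi)}=(\widehat\gamma-\gamma)\log\frac k{np_n}+\widehat s+\widehat\gamma\log\frac{Z_1}{M_1(\widehat\gamma)} .
$$
The last two terms cancel exactly when $Z=z(\widehat s)$. On the event $\{|\widehat s|\le1,\ e_n\le c\}$ we thus obtain
$$
\widehat\gamma-\gamma=O(e_n),\qquad\log\frac{\widehat\theta_j}{\theta_j^*(p_n,\varphi)}=(\widehat\gamma-\gamma)\log\frac k{np_n}+O(e_n). \tag{C.2}
$$

*Proof of Theorem 3.1.* Since $\widehat s\to0$ in probability and $\sqrt k(k/n)^\beta\to0$, (C.1) gives
$$
\sqrt k(\widehat\gamma-\gamma)=\sqrt k\,\{\overline Z_2(0)-\gamma\overline Z_1(0)\}/M_1(\gamma)+o_{\mathbb P}(1).
$$
Lyapunov's theorem applies by the envelope bound. By Lemma A.2, the variance of the numerator tends to
$$
\int_0^\infty(I-\gamma J)^2\,\alpha e^{-\alpha v}dv=\gamma^2M_2(\gamma),
$$
where we used $\int\alpha I^2e^{-\alpha v}dv=2\int IJe^{-\alpha v}dv$. The limit law follows from (C.2) and (3.1). The sufficient conditions for (3.1) follow from Theorem 2.2, since $\sqrt k/\log k$ is eventually increasing. For the last claim, note that $k=o(n^{2\beta/(1+2\beta)})$, and that $2\beta/(1+2\beta)<\beta$ when $\beta>1/2$. ∎

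*Proof of Theorem 3.2.* With the stated $k$, the event on which (C.2) holds has probability at least $1-C/k$. Hence
$$
\mathcal R_n(\widehat\theta_j,F,\varphi)\le Cr_n+\Delta(p_n,\varphi).
$$
Theorem 2.2 gives both upper bounds.

For the lower bounds, relabel so that $j=1$. We use Le Cam's two-point bound. If two sample distributions are within total variation $1/2$, and their values of $\log\theta_1$ differ by at least $\delta\le1$, then the two risks of any estimator sum to at least $\delta/2$.

First compare $P^0$ with $P^0+\vartheta\Pi_{p_n}$ from Section B, with $\gamma=\gamma_1$. For a small constant $\vartheta$, both give members of $\mathcal F_d$, and the sample distributions are within total variation $C\vartheta np_n\le1/2$. Under $P^0$ we have $\theta_1=\theta_1^*$. With $\ell=d$, $\varphi^0=\varphi$ and $s=0$, (B.3) gives a separation of order $n^{-\beta/d}$, as needed in (i).

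With $\ell=2$ and $\varphi^0=(1/d,\dots,1/d)$, we have $s=\varphi_1-1/d$. The separation is of order $n^{-\beta/2}$ on $\{|s|\le s_*,\ |\cos(Ns)|\ge1/2\}$, and this set has $\lambda$-measure at least $c$. The two distributions do not depend on $\varphi$, so integrating the two-point bound gives the term $n^{-\beta/2}$ in (ii).

For the term $r_n$ we follow Hall and Welsh (1984). Let $X=(Y,\dots,Y)$, so that $R=Y$ for all weights. Put
$$
\alpha=1/\gamma_1,\quad k=n^{2\beta/(1+2\beta)},\quad u=(n/k)^{1/\alpha},\quad\delta=\vartheta k^{-1/2},\quad\alpha'=\alpha+\delta .
$$
Compare the survival function $y^{-\alpha}$, $y\ge1$, with the survival function $S$ equal to $y^{-\alpha}$ up to $u$ and to $u^\delta y^{-\alpha'}$ beyond $u$. Since $u^\delta\to1$ and $u^{\alpha\beta}=\sqrt k$, for $1\le y\le u$ we have
$$
|y^{\alpha'}S(y)-u^\delta|\le C\delta\log(u/y)\le C\delta(u/y)^{\alpha'\beta}\le C\vartheta\,y^{-\alpha'\beta}.
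$$
The left side vanishes for $y>u$, so both distributions belong to $\mathcal F_d$ for small $\vartheta$.

The Kullback–Leibler divergence between the samples is at most $Ck\delta^2=C\vartheta^2$, and Pinsker's inequality makes their total variation distance at most $1/2$. The two values of the MES are $u(k/(np_n))^\gamma/(1-\gamma)$, with $\gamma=1/\alpha$ and $\gamma=1/\alpha'$. Their logarithms differ by at least $c\delta\log k\asymp r_n$. ∎

*Proof of Proposition 3.3.* Take $j=1$, $\ell=d$ and $\gamma=\gamma_1$. Under $P^0$, the tail of $R$ is exactly Pareto, and in this tail $X/R$ is independent of $R$. By Rényi's representation, the logarithmic error of $\widehat\theta_1^{\,\mathrm{PRS}}$ is asymptotically normal with scale $\gamma k^{-1/2}\log k$. This proves the claim for $\kappa\le2\beta/(d+2\beta)$.

For larger $\kappa$, apply Lemma B.1 to $b(s)=e^{-s}\varphi/m_0^\gamma$ and take the law $P^0+\vartheta\Pi_{k/n}$. By (B.2) it belongs to $\mathcal F_d$ for small $\vartheta$. Here $N=(n/k)^{\beta/d}=o(\sqrt k/\log k)$.

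Since $\varphi\cdot y(s,u)=m_0^\gamma e^s$ does not depend on $u$, the perturbation leaves the law of $R$ unchanged. The Hill and Weissman factors therefore contribute a relative error $O_{\mathbb P}(k^{-1/2}\log k)=o_{\mathbb P}(1/N)$. Also, $\widehat s=O_{\mathbb P}(k^{-1/2})$, so $N\widehat s\to0$ in probability.

Given $R_{(n-k,n)}$, the angular estimator is an average of $k$ independent bounded variables. By (B.1) with $f(y)=y_1/(\varphi\cdot y)$, their mean is $\overline w_1+\{c'+o_{\mathbb P}(1)\}/N$ with $c'\ne0$. The perturbation lies below the level $Q^*(p_n,\varphi)$, so $\theta_1(p_n,\varphi)=\theta_1^*(p_n,\varphi)$. The error is thus of exact order $1/N\gtrsim n^{-\beta/(d+2\beta)}$. ∎

### D Proof of Theorem 4.1

In Steps 1 and 2, constants depend only on $\gamma_0,\gamma_1,\beta$. Put $\Lambda=K/\min_j\varphi_j$, so that $\Lambda\ge Kd$. By Condition 2.1(a), $m_j\ge\Lambda^{-\alpha}$ for $0\le j\le d$, and $m_0\le\Lambda$. Assume that $t$ is large and $\Lambda\le t^{c_2}$, where $c_2$ is a sufficiently small constant.

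**Step 1: Laplace transforms.** We show that, for some $c_1>0$, all $b\ge0$ and $0\le j\le d$,
$$
\Big|\int_{\|x\|>1}g_j(x)e^{-b\,\varphi\cdot x}\,d\sigma_t\Big|\le C(1+b)\Lambda^3t^{-c_1}. \tag{D.1}
$$
Let $L$ be a power of two of order $t^{\alpha\beta/6}$, and put $\delta=L\varepsilon_t\le1/2$. By (A.2), the region $\|x\|>L$ contributes at most $C\Lambda L^{1-\alpha}$.

Let $W_1,\dots,W_d$ be standard exponential and $U$ uniform on $[0,1]$, all independent. For $x\in[0,L]^d$ and $j\ge1$,
$$
x_je^{-b\,\varphi\cdot x}=L\,\mathbb P(x\in A),\qquad A=\{x:\ x_j>LU,\ b\varphi_ix_i\le W_i\text{ for all }i\}.
$$
For $j=0$, omit the factor $L$ and the constraint involving $U$.

Cover the part of each shell $\{2^m<\|x\|\le2^{m+1}\}$ in the orthant, for $1\le2^m<L$, by $d$ disjoint boxes within the shell. They can be chosen with endpoints in $\{-2^m,2^m,2^{m+1}\}$. Let $B$ be the intersection of one of them with $A$. A point of the orthant in $B^{+\delta}\setminus B^{-\delta}$ has norm at least $1/2$. It also has a coordinate within $\delta$ of $2^m$, of $2^{m+1}$, or of a random endpoint.

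The first two possibilities have $\nu$-measure at most $C\Lambda\delta$, because the margins of $\nu$ are Pareto. For a given point, the third has probability at most $2\delta(1+b)$, since $\sum_i\varphi_i=1$. By (A.1), $\mathbb E|\sigma_t(B)|\le C(1+b)\Lambda\delta$. There are at most $\Lambda L$ boxes, so their total contribution is at most $C(1+b)\Lambda^3L^3t^{-\alpha\beta}$. This proves (D.1).

The same argument with the fixed set $A=\{x_j>1\}$ gives
$$
\mathbb P(X_j>t)=\nu(x_j>1)\,t^{-\alpha}\{1+O(t^{-c_1/2})\}. \tag{D.2}
$$

**Step 2: inversion.** We use the one-sided approximation theorem behind Freud's Tauberian remainder theorem (Tenenbaum, 2015, Section II.7.4). It states that, for $f$ of bounded variation on $[0,1]$, there is a constant $C_f$ with the following property. For each $N\ge1$ there are polynomials $q_-\le f\le q_+$ on $[0,1]$, of degree at most $N$, such that $\int_0^1(q_+-q_-)\le C_f/N$ and the absolute values of their coefficients sum to at most $C_f^N$.

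Let $s=\lceil1/\gamma_0\rceil+1$. Apply this theorem to $f(u)=\{(1-u)^{-s}\mathbf 1(u<1/e)-1\}/u$, and put $P_\pm(u)=(1-u)^s\{1+uq_\pm(u)\}$. Then
$$
P_-(e^{-r})\le\mathbf 1(r>1)\le P_+(e^{-r}),\qquad r\ge0 .
$$
The function $(1-e^{-r})^s(r^{-\alpha}+r^{-\alpha-1})$ is bounded. By (A.3) and the substitution $u=e^{-r}$,
$$
\int g_j\,(P_+-P_-)(e^{-\varphi\cdot x})\,d\nu\le Cm_j/N .
$$
Since $\varphi\cdot x>1$ implies $\|x\|>1$, we may integrate the two-sided bound over $\{\|x\|>1\}$ and apply (D.1) to each monomial. This gives
$$
\frac1{m_j}\Big|\int g_j\mathbf 1(\varphi\cdot x>1)\,d\sigma_t\Big|\le\frac CN+C^N\Lambda^{3+\alpha}t^{-c_1}.
$$
Take $N$ to be the integer part of a small multiple of $\log t$. Then
$$
\mathbb P(R>t)=m_0t^{-\alpha}\Big\{1+O\Big(\frac1{\log t}\Big)\Big\},\qquad\mathbb E\,X_j\mathbf 1(R>t)=m_jt^{1-\alpha}\Big\{1+O\Big(\frac1{\log t}\Big)\Big\}. \tag{D.3}
$$
If $\Lambda\le p^{-c}$ with $c$ small, then $Q^*(p,\varphi)\ge p^{-\gamma}/\Lambda\ge p^{-\gamma/2}$, and (D.3) holds for all $t\ge Q^*(p,\varphi)/2$. Part (i) follows by the argument given after (A.7).

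**Step 3: the upper bound in (ii).** Here $\Lambda=Kd\le Kn^c$. Let $k=\lfloor\sqrt n\rfloor$ and, using the order statistics of the $j$th margin, define
$$
\widetilde\gamma=\log_2\frac{X_{j,(n-k,n)}}{X_{j,(n-2k,n)}},\qquad T=\Big(\frac k{np_n}\Big)^{\widetilde\gamma}\,\frac{S(R_{(n-k,n)})}k,\qquad S(u)=\sum_iX^{(i)}_j\mathbf 1(R_i>u).
$$
Set $T=1$ if it is undefined or zero. Let $u_\pm=Q^*(k/n,\varphi)(1\pm C/\log n)$. By (D.2), (D.3) and Chebyshev's inequality, there is $c'>0$ such that, with probability $1-O(n^{-c'})$,
$$
|\widetilde\gamma-\gamma|\le n^{-c'}\qquad\text{and}\qquad u_-\le R_{(n-k,n)}\le u_+ .
$$
By (D.3), $\mathbb ES(u_\pm)=k\,\theta_j^*(k/n,\varphi)\{1+O(1/\log n)\}$.

Fix $1<q<\min(2,1/\gamma_1)$. The inequality of von Bahr and Esseen (1965) bounds the $q$th absolute moment of a sum of independent centred variables by twice the sum of their $q$th absolute moments. With (A.2), it gives
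$$
\mathbb E\Big|\frac{S(u_\pm)}{\mathbb ES(u_\pm)}-1\Big|^q\le C\Lambda\,m_j^{-q}(nu_\pm^{-\alpha})^{1-q}\le C\Lambda^{2+2\alpha}k^{1-q}.
$$
For small $c$ this is at most a negative power of $n$. Since $S$ is monotone, $T=\theta_j^*(p_n,\varphi)\{1+O(1/\log n)\}$ outside an event of polynomially small probability. Part (i) completes the bound, after decreasing $c$ if necessary.

**Step 4: the lower bound in (ii).** Take $j=1$, $\gamma=\gamma_1$, $p=p_n$ and $\ell=\lfloor\log n\rfloor\le d$. Divide the institutions into $\ell$ groups of sizes $d_i\in[d/(2\ell),2d/\ell]$, with institution $1$ in the first group. Let $Y$ have survival function $y^{-\alpha}$ on $[1,\infty)$, and let $U$ be uniform on $[1,2]^\ell$ and independent of $Y$.

Give every institution in group $i$ the loss $YU_i\,d/(\ell d_i)$. Then $R=Y\overline U$, where $\overline U$ is the mean of the $U_i$. For $t>4$, $\nu_t$ equals its homogeneous limit $\nu$ on $\{\|x\|\ge1\}$, and the constants $\nu(x_j>1)$ lie in $[2^{-\alpha},4^\alpha]$. This distribution therefore belongs to $\mathcal F_d$ for a constant $K$ independent of $d$.

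Let $Q=Q^*(p,\varphi)\asymp p^{-\gamma}$. Take a smooth $\psi$ with values in $[0,1]$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. For a small constant $\vartheta$ and a large constant $N$, multiply the density of $(Y,U)$ by
$$
1+\vartheta\,\psi(y/Q)\,(u_1-u_2)\,\sin\{N\ell(y\overline u/Q-1)\}.
$$
The added term is antisymmetric in $(u_1,u_2)$. Hence the result is a probability density and the law of $R$ is unchanged. The two sample distributions are within total variation $C\vartheta np\le1/2$.

For fixed $y$, a box for $X$ is a box for $u$. Write the sine as the imaginary part of an exponential. The integral over $u$ then splits into two products of $\ell$ one-dimensional integrals. Each of these has frequency at least $N/4$, and so modulus at most $20/N$. Choose $N=N(\beta)$ so that $(20/N)^\ell\le p^\beta$ for large $n$. Every box probability then changes by at most $Cp^{1+\beta}$, and the perturbation is supported in $\{\|x\|\le8Q\}$. As in (B.2), the new distribution belongs to $\mathcal F_d$.

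Finally, $\mathbb E\,X_1\mathbf 1(R>Q)$ is of order $Q^{1-\alpha}$. Two integrations by parts in $y$ over $(Q/\overline u,\infty)$ show that the perturbation changes it by
$$
\frac{\vartheta\alpha d}{\ell d_1}\,Q^{1-\alpha}\left\{\frac{\mathbb E\big[U_1(U_1-U_2)\overline U^{\,\alpha-1}\big]}{N\ell}+O(\ell^{-2})\right\}.
$$
By symmetry, the expectation equals $\frac12\mathbb E[(U_1-U_2)^2\overline U^{\,\alpha-1}]\ge1/12$. The two values of $\log\theta_1(p_n,\varphi)$ thus differ by at least $c/\log n$, and the two-point bound concludes the proof. ∎
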